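# A one-step lemma for accelerated gradient methods: from exact to perturbed and stochastic gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article [LO19] established convergence rates for a variable time step version of Nesterov's method with exact, perturbed and stochastic gradients. We derive these rates from one short lemma, which serves both the convex and the strongly convex case. After a step, the Lyapunov function is at most the squared length of a vector to which the gradient error is simply added. The triangle inequality then gives the perturbed rates, and orthogonality gives the stochastic rates. The proof needs no modified Lyapunov function, no bound on the iterates and no discrete Gronwall lemma. We also show that the strongly convex rate constant, as later corrected by the same authors, is sharp.

## 1. Introduction

In [LO19], Laborde and Oberman wrote Nesterov's method as a discretization of a first order system, a variant of the differential equation of Su, Boyd and Candès [SBC14]. They then added an error $e_k$ to each gradient. Their main theorem says that the last iterate converges in expectation at the accelerated rates of Figure 1 [LO19, Propositions 5.19 and 6.16]. It also says that Nesterov's rates survive arbitrary errors which decay fast enough [LO19, Corollaries 5.15 and 6.13], see Figure 2.

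We give a short, self-contained proof of this theorem. We include its continuous time counterpart, and the rates for stochastic gradient descent (SGD) to which it is compared.

**Outline of approach.** Regard a step as a function of the vector $p$ supplied in place of the gradient. Smoothness bounds the next value $E_{k+1}$ of the Lyapunov function by a quadratic in $p$. This bound holds for *every* $p$, so the quadratic is nonnegative and is therefore a squared distance. It is then enough to evaluate it at the exact gradient. We obtain at once

$$\sqrt{E_{k+1}}\le \sqrt{q_kE_k}+c_k|e_k| \tag{1}$$

for arbitrary errors, and

$$\mathbb E[E_{k+1}]\le q_k\,\mathbb E[E_k]+c_k^2\sigma^2 \tag{2}$$

for errors with mean zero and variance at most $\sigma^2$. The constants $q_k,c_k$ are explicit and are the same in both inequalities. The rates follow by iterating.

| Case | Method | Time step $h_k$ | Bound on $\mathbb E[f(x_k)]-f^*$ |
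|---|---|---|---|
| Convex | SGD | $k^{-\alpha}$, $\frac23<\alpha\le1$ | $O(k^{\alpha-1})$ if $\alpha<1$; $O(1/\ln k)$ if $\alpha=1$ |
| Convex | Acc. SGD | $k^{-\alpha}$, $\frac34<\alpha\le1$ | $O(k^{2\alpha-2})$ if $\alpha<1$; $O(1/\ln^2 k)$ if $\alpha=1$ |
| Strongly convex | SGD | $\frac{2}{\mu(k+k_0)}$ | $\frac{2(C_f+1)\sigma^2}{\mu(k+k_0)}$ |
| Strongly convex | Acc. SGD | $\frac{2}{\sqrt\mu(k+k_0)}$ | $\frac{4\sigma^2}{\mu(k+k_0)}$ |

**Figure 1.** Stochastic gradients (Proposition 4.1, Corollaries 5.3 and 6.3). The shift $k_0$ makes the bound equal to $E_0$ at $k=0$.

| Case | Time | Condition on the error | Bound on $f-f^*$ |
|---|---|---|---|
| Convex | Discrete | $\sum k\lvert e_k\rvert<\infty$ | $O(1/k^2)$ |
| Convex | Continuous | $\int t\lvert e(t)\rvert\,dt<\infty$ | $O(1/t^2)$ |
| Strongly convex | Discrete | $\sum(1-h\sqrt\mu)^{-k/2}\lvert e_k\rvert<\infty$ | $O((1-h\sqrt\mu)^k)$ |
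| Strongly convex | Continuous | $\int\exp(\sqrt\mu\,t/2)\lvert e(t)\rvert\,dt<\infty$ | $O(\exp(-\sqrt\mu\,t))$ |

**Figure 2.** Perturbed accelerated methods, with constant step $h\le1/\sqrt L$ in discrete time (Corollaries 5.2 and 6.2, Propositions 5.4 and 6.4). The last two conditions have half the exponent required in [LO19].

**Remark 1.1** (the strongly convex constant). Proposition 6.16 of [LO19] has $2\sigma^2$ where Figure 1 has $4\sigma^2$. The argument there counts the noise term $h_k^2\sigma^2/2$ once, although each of the two variables contributes it. The authors' revision [LO20, Proposition 3.7] has $4\sigma^2$, and this is the statement we prove. Appendix A shows that the version with $2\sigma^2$ is false, even for function values alone, and that $4$ is the least valid constant in the bound on $\mathbb E[E_k]$.

### 1.1. Other related work

The shortest earlier proof that we know of the stochastic rates for these schemes is in [LO20]. It treats the two cases separately. In each, it estimates the two terms of the Lyapunov function one at a time, carrying the error through the computation. Related stochastic schemes are analyzed in [Lan12, GL12, CDO18, TB19, KM20, MZY23]. That centered noise costs a variance term in a smooth Lyapunov function is a standard idea, see for example [AFGO20].

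For arbitrary errors, [LO19] follows [ACPR18]. It adds a history-dependent term to the Lyapunov function, bounds the iterates by Gronwall's lemma, and substitutes this bound back. The discrete conditions in Figure 2 are due to Schmidt, Le Roux and Bach [SLB11], who obtained them for accelerated proximal methods through an auxiliary lemma on sequences; see also [Sal25]. Here (1) replaces these steps. In continuous time, estimating the square root of the energy is classical, and it was used recently for Nesterov's equation in [NC26].

With exact gradients, the ingredients are classical. The Lyapunov functions are those of [SBC14, WRJ16], and the tangent plane estimate (7) below goes back to Nesterov [Nes04]. The intermediate point $w$ of Section 6, used with convexity of the square, has precedents in [GL12] and [CDO18, Section 6]. Concise exact-gradient proofs appear in [Liu25], with one computation for each case, and in [GGD+26, Section 4.5] for the convex case.

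Our contribution is to use the nonnegativity of the quadratic majorant, so that one error-free computation settles both cases under both error models. We have not found this argument in the literature.

### 1.2. Notations and organization

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with a minimizer $x^*$ and minimum $f^*$. We assume that, for some $L>0$ and $0\le\mu\le L$,

$$\frac\mu2|x-y|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2|x-y|^2\qquad\text{for all }x,y. \tag{3}$$

The convex case is $\mu=0$. When $\mu>0$, we write $C_f=L/\mu$. All the schemes commute with translations, so **we normalize $x^*=0$ and $f^*=0$**. In particular $f\ge0$. Applying the upper bound in (3) to the pairs $(x-\nabla f(x)/L,\,x)$ and $(x,0)$ gives

$$|\nabla f(x)|^2\le 2Lf(x)\le L^2|x|^2. \tag{4}$$

Initial points and time steps $h_k>0$ are deterministic. Statements about expectations assume that

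$$\mathbb E[e_k\mid e_0,\dots,e_{k-1}]=0,\qquad \mathbb E[|e_k|^2\mid e_0,\dots,e_{k-1}]\le\sigma^2 .$$

Elsewhere the errors are arbitrary.

Section 2 recalls the schemes, and Section 3 proves the one-step lemma. Sections 4, 5 and 6 apply it to gradient descent and to the two accelerated methods. These three sections are independent of one another.

## 2. ODEs and Nesterov's methods

### 2.1. Convex case

The system studied in [LO19] is

$$\dot x=\frac2t(v-x)-\frac{\nabla f(x)+e(t)}{\sqrt L},\qquad \dot v=-\frac t2\big(\nabla f(x)+e(t)\big). \tag{ODE-C}$$

Fix $t_{-1}\ge0$ and let $t_k=t_{k-1}+h_k$. The discretization is

$$\begin{cases} y_k=x_k+\frac{2h_k}{t_k}(v_k-x_k),\\ x_{k+1}=y_k-\frac{h_k}{\sqrt L}\big(\nabla f(y_k)+e_k\big),\\ v_{k+1}=v_k-\frac{h_kt_k}{2}\big(\nabla f(y_k)+e_k\big).\end{cases} \tag{FE-C}$$

### 2.2. Strongly convex case

For $\mu>0$, the system is

$$\dot x=\sqrt\mu(v-x)-\frac{\nabla f(x)+e(t)}{\sqrt L},\qquad \dot v=\sqrt\mu(x-v)-\frac{\nabla f(x)+e(t)}{\sqrt\mu}. \tag{ODE-SC}$$

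With $\lambda_k=h_k\sqrt\mu/(1+h_k\sqrt\mu)$, the discretization is

$$\begin{cases} y_k=x_k+\lambda_k(v_k-x_k),\\ x_{k+1}=y_k-\frac{h_k}{\sqrt L}\big(\nabla f(y_k)+e_k\big),\\ v_{k+1}=v_k+\lambda_k(x_k-v_k)-\frac{h_k}{\sqrt\mu}\big(\nabla f(y_k)+e_k\big).\end{cases} \tag{FE-SC}$$

Nesterov's methods correspond to $e_k=0$, $h_k=1/\sqrt L$ and $t_k=(k+2)/\sqrt L$. In the ODEs, $e$ is locally integrable and solutions are locally absolutely continuous. In the stochastic case, (4) shows by induction that the iterates of these schemes, and of SGD, are square integrable. Hence all expectations below are finite.

## 3. Abstract Lyapunov analysis: going from exact to inexact gradients

### 3.1. The one-step lemma

Each scheme first mixes its variables into a pair $(y,w)$, and then moves both points along the perturbed gradient at $y$.

**Lemma 3.1.** *Let $a,b,\gamma>0$, set $\theta=\gamma b$ and $\rho=\sqrt{(La^2+\gamma b^2)/2}$, and assume*

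$$\theta\le1,\qquad\rho^2\le a. \tag{CFL}$$

*Given $x,w\in\mathbb R^d$, let $y=(1-\theta)x+\theta w$ and $g=\nabla f(y)$. Define*

$$\Phi(p)=f(y-ap)+\frac\gamma2|w-bp|^2,\qquad B=(1-\theta)f(x)+\frac\gamma2|w|^2-\frac{\theta\mu}2|y|^2 .$$

*Then $B\ge0$, and*

- *$\sqrt{\Phi(g+e)}\le\sqrt B+\rho|e|$ for every $e\in\mathbb R^d$;*
- *$\mathbb E[\Phi(g+e)]\le B+\rho^2\,\mathbb E[|e|^2]$ for every random vector $e$ with mean zero.*

*Proof.* By the upper bound in (3), for every $p$,

$$0\le\Phi(p)\le Q(p):=f(y)+\frac\gamma2|w|^2-\langle ag+\theta w,p\rangle+\rho^2|p|^2. \tag{5}$$

Complete the square to write $Q(g+e)=m+|z+\rho e|^2$, where $m$ and $z$ do not depend on $e$. By (5), $m=\min Q\ge0$. Thus, with $\zeta=(\sqrt m,z)\in\mathbb R^{1+d}$,

$$\Phi(g+e)\le|\zeta+(0,\rho e)|^2,\qquad|\zeta|^2=Q(g). \tag{6}$$

Since $\theta w=y-(1-\theta)x$, the lower bound in (3), at $x$ and at $0$, gives

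$$\begin{aligned}f(y)-\theta\langle g,w\rangle&=(1-\theta)\big[f(y)+\langle g,x-y\rangle\big]+\theta\big[f(y)-\langle g,y\rangle\big]\\&\le(1-\theta)f(x)-\frac{\theta\mu}2|y|^2 .\end{aligned} \tag{7}$$

As $\rho^2\le a$, it follows that $Q(g)\le B$. The first claim is now the triangle inequality in (6). The second holds because the cross term in (6) has mean zero. $\square$

We apply the second claim conditionally on $e_0,\dots,e_{k-1}$, and then take the full expectation.

**Remark 3.2.** Written out, (5) and (7) say that

$$\Phi(g+e)\le B-(a-\rho^2)|g|^2+\langle(2\rho^2-a)g-\theta w,e\rangle+\rho^2|e|^2 .$$

This gives the dissipation inequality of [LO19], with its gradient gap. The last two terms play the role of $h_k\beta_k$ there. Because of (6), we never need their explicit form.

### 3.2. Variable time step

The $1/k$ rates use the usual induction.

**Lemma 3.3.** *Let $k_0\ge2$ and $C\ge0$. Suppose that $u_{k+1}\le(1-\frac2n)u_k+\frac C{n^2}$ for all $k\ge0$, where $n=k+k_0$. Then*

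$$u_k\le\frac Cn+\frac{k_0^2}{n^2}\Big(u_0-\frac C{k_0}\Big)_+ .$$

*Proof.* The bound holds at $k=0$. It passes from $k$ to $k+1$ because $1-\frac2n\ge0$, $\frac{n-1}{n^2}\le\frac1{n+1}$ and $\frac{n-2}{n^3}\le\frac1{(n+1)^2}$. $\square$

## 4. Application to gradient descent

Consider $x_{k+1}=x_k-h_k(\nabla f(x_k)+e_k)$, with $t_k$ as in Section 2.1.

**Proposition 4.1.**

- *Convex case: let $h_k\sim ck^{-\alpha}$ with $c>0$. Then $\mathbb E[f(x_k)]$ is $O(k^{\alpha-1})$ if $\frac23<\alpha<1$, and $O(1/\ln k)$ if $\alpha=1$.*
- *Strongly convex case: let $E_k=f(x_k)+\frac\mu2|x_k|^2$, $C=2(C_f+1)\sigma^2/\mu$ and $h_k=\frac2{\mu(k+k_0)}$. If $h_0\le\frac2{L+\mu}$ and $E_0\le C/k_0$, then $\mathbb E[E_k]\le C/(k+k_0)$.*

*Proof.* Use Lemma 3.1 with $x=w=y=x_k$ and $a=b=h_k$.

In the convex case, take $\gamma=1/t_k$ and $E_k=t_{k-1}f(x_k)+\frac12|x_k|^2$. Condition (CFL) holds once $h_k\le1/L$. Since $t_k\Phi(g+e_k)=E_{k+1}$ and $t_kB=E_k$, we get (2) with $q_k=1$ and $c_k^2=h_k^2(Lt_k+1)/2$. These numbers are summable for $\frac23<\alpha\le1$, so $\mathbb E[f(x_k)]=O(1/t_{k-1})$.

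In the strongly convex case, take $\gamma=\mu$. Condition (CFL) follows from $h_k\le2/(L+\mu)$, and $B=(1-\mu h_k)E_k$. We get (2) with $q_k=1-\mu h_k$ and $c_k^2=(L+\mu)h_k^2/2$. Since $k_0\ge C_f+1\ge2$, Lemma 3.3 applies. $\square$

## 5. Accelerated method: convex case

Let $x_k,v_k$ be generated by (FE-C), and define

$$E_k=t_{k-1}^2f(x_k)+2|v_k|^2 .$$

**Proposition 5.1.** *If $h_k\le\min(1/\sqrt L,\,t_k/2)$, then (1) and (2) hold with $q_k=1$ and $c_k=h_kt_k$.*

*Proof.* Use Lemma 3.1 with $x=x_k$, $w=v_k$ and

$$a=\frac{h_k}{\sqrt L},\qquad b=\frac{h_kt_k}2,\qquad\gamma=\frac4{t_k^2}.$$

Then $\theta=2h_k/t_k$, $\rho=h_k$, $y=y_k$, and (CFL) holds. We have $t_k^2\,\Phi(g+e_k)=E_{k+1}$. Moreover $t_k^2B\le E_k$, because $t_k^2(1-\theta)\le(t_k-h_k)^2=t_{k-1}^2$. $\square$

### 5.1. Perturbed gradient: discrete time

**Corollary 5.2.** *Let $h_k=h\le1/\sqrt L$ and $t_k=h(k+2)$. Then*

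$$f(x_k)\le\frac1{h^2(k+1)^2}\Big(\sqrt{E_0}+h^2\sum_{i<k}(i+2)|e_i|\Big)^2 .$$

*In particular, $f(x_k)=O(1/k^2)$ if $\sum k|e_k|<\infty$.*

*Proof.* Sum (1), and use $t_{k-1}^2f(x_k)\le E_k$. $\square$

For exact gradients and $h=1/\sqrt L$, this reads $f(x_k)\le(f(x_0)+2L|v_0|^2)/(k+1)^2$.

### 5.2. Variable time step: convergence in expectation

**Corollary 5.3.** *Let $h_k\sim ck^{-\alpha}$ with $c>0$, and $t_k=\sum_{i=0}^kh_i$. Then*

$$\mathbb E[f(x_k)]=\begin{cases}O(\ln k/\sqrt k)&\text{if }\alpha=\frac34,\\ O(k^{2\alpha-2})&\text{if }\frac34<\alpha<1,\\ O(1/\ln^2k)&\text{if }\alpha=1.\end{cases}$$

*Proof.* Proposition 5.1 applies from some index $K$ on. Summing (2) gives, for $k>K$,

$$t_{k-1}^2\,\mathbb E[f(x_k)]\le\mathbb E[E_K]+\sigma^2\sum_{i=K}^{k-1}h_i^2t_i^2 .$$

If $\alpha<1$, then $t_i\asymp i^{1-\alpha}$ and the summand is $O(i^{2-4\alpha})$. The sum is therefore bounded for $\alpha>\frac34$, and is $O(\ln k)$ for $\alpha=\frac34$. If $\alpha=1$, then $t_i\asymp\ln i$ and the sum is again bounded. $\square$

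The endpoint $\alpha=\frac34$ is the schedule used in [LO20].

### 5.3. Perturbed gradient: continuous time

**Proposition 5.4.** *Along (ODE-C), the function $E(t)=t^2f(x)+2|v|^2$ satisfies*

$$\sqrt{E(t)}\le\sqrt{E(s)}+\int_s^tr|e(r)|\,dr\qquad\text{for }0<s\le t.$$

*Proof.* With $g=\nabla f(x)$,

$$\dot E=2t\big(f(x)-\langle g,x\rangle\big)-\frac{t^2}{\sqrt L}|g|^2-t\Big\langle\frac{tg}{\sqrt L}+2v,\,e\Big\rangle .$$

The first term is nonpositive by (3), and $|tg/\sqrt L+2v|^2\le4E$ by (4). Hence $\dot E\le2t|e|\sqrt E$, so $\frac d{dt}\sqrt{E+\delta}\le t|e|$ for every $\delta>0$. Integrate and let $\delta\to0$. $\square$

## 6. Accelerated method: strongly convex case

Let $x_k,v_k$ be generated by (FE-SC), and define

$$E_k=f(x_k)+\frac\mu2|v_k|^2 .$$

**Proposition 6.1.** *If $h_k\le1/\sqrt L$, then (1) and (2) hold with $q_k=1-h_k\sqrt\mu$ and $c_k=h_k$.*

*Proof.* Use Lemma 3.1 with $x=x_k$, $w=v_k+\lambda_k(x_k-v_k)$ and

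$$a=\frac{h_k}{\sqrt L},\qquad b=\frac{h_k}{\sqrt\mu},\qquad\gamma=\mu .$$

Then $\theta=h_k\sqrt\mu$, $\rho=h_k$, and (CFL) holds. From $y_k=\frac{x_k+\theta v_k}{1+\theta}$ and $w=\frac{v_k+\theta x_k}{1+\theta}$ we get the symmetric identities

$$y_k=(1-\theta)x_k+\theta w,\qquad w=(1-\theta)v_k+\theta y_k .$$

The first shows that $y=y_k$, so $\Phi(g+e_k)=E_{k+1}$. The second gives $|w|^2\le(1-\theta)|v_k|^2+\theta|y_k|^2$, that is, $B\le(1-\theta)E_k$. $\square$

### 6.1. Perturbed gradient: discrete time

**Corollary 6.2.** *Let $h_k=h\le1/\sqrt L$ and $q=1-h\sqrt\mu$. Then*

$$\sqrt{E_k}\le q^{k/2}\sqrt{E_0}+h\sum_{i<k}q^{(k-1-i)/2}|e_i| .$$

*In particular, $E_k\le q^kE_0$ for exact gradients, and $E_k=O(q^k)$ if $q>0$ and $\sum q^{-k/2}|e_k|<\infty$.*

*Proof.* Iterate (1). $\square$

### 6.2. Variable time step: convergence in expectation

**Corollary 6.3.** *Let $h_k=\frac2{\sqrt\mu(k+k_0)}$, with $h_0\le1/\sqrt L$. Then*

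$$\mathbb E[E_k]\le\frac{4\sigma^2}{\mu(k+k_0)}+\frac{k_0^2}{(k+k_0)^2}\Big(E_0-\frac{4\sigma^2}{\mu k_0}\Big)_+ .$$

*In particular, if $k_0=4\sigma^2/(\mu E_0)$, then*

$$\mathbb E[f(x_k)]\le\mathbb E[E_k]\le\frac{4\sigma^2}{\mu k+4\sigma^2E_0^{-1}} .$$

*Proof.* We have $k_0\ge2\sqrt{C_f}\ge2$, and (2) is the hypothesis of Lemma 3.3 with $C=4\sigma^2/\mu$. $\square$

The restriction on $h_0$ is also imposed in [LO19, Section 3.6], where it is met by a warm-up phase. The first bound needs no warm-up, since one can take $k_0=2\sqrt{C_f}$ for any $E_0$.

### 6.3. Perturbed gradient: continuous time

**Proposition 6.4.** *Along (ODE-SC), the function $E(t)=f(x)+\frac\mu2|v|^2$ satisfies*

$$\exp(\sqrt\mu\,t/2)\sqrt{E(t)}\le\sqrt{E(0)}+\int_0^t\exp(\sqrt\mu\,s/2)\,|e(s)|\,ds .$$

*Proof.* With $g=\nabla f(x)$,

$$\dot E=-\sqrt\mu\big(\langle g,x\rangle+\mu\langle v,v-x\rangle\big)-\frac{|g|^2}{\sqrt L}-\Big\langle\frac g{\sqrt L}+\sqrt\mu\,v,\,e\Big\rangle .$$

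By (3), the expression in parentheses is at least $E+\frac\mu2|v-x|^2$. By (4), $|g/\sqrt L+\sqrt\mu\,v|^2\le4E$. Hence $F=\exp(\sqrt\mu\,t)E$ satisfies $\dot F\le2\exp(\sqrt\mu\,t/2)|e|\sqrt F$. Conclude as in Proposition 5.4. $\square$

## Appendix A. The constant in Corollary 6.3

This appendix justifies Remark 1.1 and is not used in the proofs above. For $A>0$, run (FE-SC) with $h_k=\frac2{\sqrt\mu(k+k_0)}$ and $k_0=A\sigma^2/(\mu E_0)$, and consider the bound

$$\mathbb E[E_k]\le\frac{A\sigma^2}{\mu(k+k_0)}=\frac{k_0}{k+k_0}E_0 . \tag{8}$$

Corollary 6.3 gives $A=4$, while [LO19, Proposition 6.16 and Remark 6.17] asserts $A=2$. In both examples below, $h_0=1/\sqrt L$ and the signs $\pm$ are independent and uniform.

**Proposition A.1.** *The bound (8) can fail for every $A<4$.*

*Proof.* Let $0<\theta<1$, $\mu=1$, $L=\theta^{-2}$ and $f(\xi)=\frac12(\xi_1^2+L\xi_2^2)$. Take $x_0=v_0=(1,0)$ and $e_0=(0,\pm\sigma)$, with $\sigma^2=2/(A\theta)$. Then $E_0=1$, $k_0=2/\theta$ and $h_0=\theta$. One step gives $x_1=(1-\theta^2,\mp\theta^2\sigma)$ and $v_1=(1-\theta,\mp\theta\sigma)$, so

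$$E_1=\frac{(1-\theta^2)^2+(1-\theta)^2}2+\frac{2\theta}A=1-\Big(1-\frac2A\Big)\theta+O(\theta^2).$$

The right side of (8) at $k=1$ is $1-\theta/2+O(\theta^2)$. It is smaller than $E_1$ when $A<4$ and $\theta$ is small. $\square$

**Proposition A.2.** *For $A=2$, the bound (8) can fail even with $f(x_k)$ in place of $E_k$.*

*Proof.* Let $L=\sigma=1$, $\mu=\varepsilon^2$ and $\delta=\varepsilon^{1/4}$, with $\varepsilon\to0$. Let $H_c(r)$ equal $r^2/2$ for $|r|\le c$ and $c|r|-c^2/2$ otherwise. Set

$$\varphi_c(r)=(1-\varepsilon^2)H_c(r)+\frac{\varepsilon^2}2r^2,\qquad f(\xi)=\varphi_\delta(\xi_1)+\varphi_{2/3}(\xi_2)+\frac12\xi_3^2 .$$

This function satisfies (3). Take $v_0=0$ and $x_0=(X,0,0)$, where $X>0$ solves $\varphi_\delta(X)=1/\varepsilon$. Take $e_0=(0,\pm1,0)$ and $e_1=(0,0,\pm1)$. Then $X\sim1/(\varepsilon\delta)$, $E_0=1/\varepsilon$ and $k_0=2/\varepsilon$. Also $h_0=1$, $h_1\to1$ and $\lambda_0\sim\lambda_1\sim\varepsilon$. The three coordinates evolve separately.

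- In the first coordinate, $\varphi_\delta'\sim\delta$ uniformly on $[X/2,X]$, and $v_1=O(\delta/\varepsilon)=o(X)$. Each of the first two steps therefore decreases $x$ by $(1+o(1))\varepsilon X$, and decreases $\varphi_\delta$ by $1+o(1)$.
- In the second coordinate, up to a common sign, $x_1=1$ and $v_1=1/\varepsilon$. Hence $y_1\to2$, $x_2\to\frac43$ and $\varphi_{2/3}(x_2)\to\frac23$.
- In the third coordinate, $|x_2|=h_1\to1$, which contributes $\frac12+o(1)$.

Thus $f(x_2)=\frac1\varepsilon-\frac56+o(1)$ for every choice of signs. The right side of (8) at $k=2$ is $\frac1{\varepsilon(1+\varepsilon)}=\frac1\varepsilon-1+o(1)$, which is smaller. $\square$
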